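\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amsthm,amssymb,mathtools}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\DeclarePairedDelimiter{\norm}{\|}{\|}
\newcommand{\bkt}[2]{\langle #1, #2 \rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Vol}{\mathsf{Vol}}
\newcommand{\width}{\mathsf{width}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\inte}{int}

\title{Cutting-Plane Algorithms with Optimal Regret at Every Scale}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the cutting-plane game that Gollapudi et al.\ introduced for contextual recommendation. A point $w^*$ is hidden in the unit ball of $\R^d$. Each query is answered by a halfspace that contains $w^*$ and has the query on its boundary. The error of the round, which is never revealed, is the distance from $w^*$ to that boundary. The optimal total error was recently shown to be $\Theta(\sqrt d)$.

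We determine the optimal distribution of the errors. For every $\eps\le 1/2$, the minimax number of errors of size at least $\eps$ is $\Theta\big(d\log(1+\frac{1}{\eps\sqrt d})\big)$, and one deterministic polynomial-time algorithm attains this for all $\eps$ at once. Outside its $m$ worst rounds, its total error is $O(\sqrt d)\,e^{-\Omega(m/d)}$ for every $m\geq 0$. The same algorithm is minimax optimal, up to an absolute constant, for every nondecreasing loss function of the error (capped at $1/2$). It queries the common center of a family of inscribed ellipsoids, one for each scale.

We also answer the question of Gollapudi et al.\ of whether querying the center of gravity or the center of the John ellipsoid gives $\poly(d)$ regret. Neither does: every continuous affine-invariant query rule has regret $2^{\Omega(d)}$.
\end{abstract}

\section{Introduction}

Suppose a navigation service suggests a route to the same driver every day, and sees only which route the driver then takes. It never finds out whether a rejected suggestion was off by ten seconds or by an hour. A bound on the total time wasted by its suggestions is useful, but it leaves basic questions unanswered. How many suggestions will be terrible? How many will be noticeably wrong, if the service does not know what this driver notices? Must the service decide in advance which of these matters most?

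In the \emph{contextual recommendation} model of Gollapudi, Guruganesh, Kollias, Manurangsi, Paes Leme and Schneider~\cite{GGKMPS}, the driver maximizes an unknown linear utility $\bkt{\cdot}{w^*}$ over a set of actions that changes every round. They reduce this problem to a game against a separation oracle. We answer the three questions above for that game. In particular, no decision has to be made in advance: a single algorithm is optimal for all of these objectives.

\subsection{Cutting-plane methods and their errors}

A point $w^*$ is hidden in the unit ball $\B\subset\R^d$. In round $t$ the learner queries a point $p_t$. The oracle sees $p_t$ and returns a unit vector $v_t$ for which the \emph{error}
\[
r_t=\bkt{w^*-p_t}{v_t}
\]
is nonnegative. The learner observes only $v_t$. Its \emph{regret} is $\sum_t r_t$.

Two kinds of guarantee are known. Classical cutting-plane methods converge exponentially fast, in the sense that \emph{some} round among the first $O(d\log(1/\eps))$ has error below $\eps$. As stressed in~\cite{GGKMPS}, this says nothing about the other rounds. Low-regret methods control all rounds, and regret $O(\sqrt d)$, which is optimal, is now achievable~\cite{Gupta,Zhou}. However, a regret bound gives up exponential convergence, since it allows $\sqrt d/\eps$ errors of size $\eps$.

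Let $N(\eps)$ be the number of rounds with $r_t\ge\eps$. Let the \emph{trimmed regret} $\Reg_m$ be the sum of the errors after the $m$ largest are deleted, so that $\Reg_0$ is the usual regret. Our main result gives both kinds of guarantee together, at the optimal rate.

\begin{theorem}[Theorems \ref{thm:main} and \ref{thm:lower}, Corollary \ref{cor:losses}]\label{thm:intro}
There are absolute constants $c,C>0$ and a deterministic polynomial-time cutting-plane algorithm, given only $d$, such that on every run, for all $m\ge0$ and all $\eps>0$,
\[
\Reg_m\le C\sqrt d\,e^{-cm/d}
\qquad\text{and}\qquad
N(\eps)\le C\,d\log\Big(1+\frac1{\eps\sqrt d}\Big).
\]
For each $d\geq 2$, each $m$ and each $\eps\le1/2$, these bounds are optimal up to the values of $c$ and $C$, even among randomized algorithms designed for that particular $m$ or $\eps$.
\end{theorem}

The same algorithm is optimal however errors are priced. Call $\phi:[0,\infty)\to[0,\infty)$ a \emph{loss function} if it is nondecreasing, $\phi(0)=0$, and $\phi$ is constant on $[1/2,\infty)$. No continuity, convexity or concavity is assumed. Throughout the paper, $\rho=1/(16\sqrt d)$. Define
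\[
\Lambda_d(\phi)=d\sum_{j\ge0}\phi(2^{-j}\rho)+\sqrt d\sup_{\rho\le r\le1/2}\frac{\phi(r)}r .
\]

\begin{theorem}[Corollary \ref{cor:losses} and Theorem \ref{thm:lower}]\label{thm:intro-loss}
For every $d\ge 2$ and every loss function $\phi$, the minimax value of $\sum_t\phi(r_t)$ is $\Theta(\Lambda_d(\phi))$, with absolute constants. The algorithm of Theorem \ref{thm:intro} attains it without knowing $\phi$.
\end{theorem}

For example, the minimax value of $\sum_t r_t^\alpha$ is $\Theta(d^{1-\alpha/2}/\alpha)$ for $0<\alpha\le1$, and it is $\Theta(\sqrt d)$ for every fixed $\alpha\ge1$. (Errors are at most $2$, so the cap at $1/2$ changes these losses by a factor of at most $4^\alpha$.) A bound independent of the horizon is possible exactly when $\int_0^1\phi(r)\,dr/r<\infty$.

It is natural to ask whether a classical method would have sufficed. Gollapudi et al.\ prove that querying the center of gravity, or the center of the John ellipsoid, of the set of remaining candidates has regret $\exp(O(d\log d))$. They ask whether either rule has regret $\poly(d)$~\cite[Section 4.1]{GGKMPS}.

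\begin{theorem}[Theorem \ref{thm:affine} and Corollary \ref{cor:centroid}]
Every continuous affine-invariant rule for choosing a query in the interior of the set of remaining candidates has regret $2^{\Omega(d)}$. This includes both rules above. The regret of the center of gravity is $2^{\Theta(d)}$.
\end{theorem}

\subsection{Our results and techniques}

The paper has three components.
\begin{enumerate}
\item An algorithm with trimmed regret $O(\sqrt d)\,e^{-\Omega(m/d)}$ (Section \ref{sec:alg}). Its guarantees carry over to contextual recommendation and contextual search (Section \ref{sec:reduction}).
\item Matching lower bounds at all scales (Section \ref{sec:lower}).
\item An exponential lower bound for affine-invariant rules (Section \ref{sec:affine}).
\end{enumerate}

The obstacle to the first result is already visible in~\cite{GGKMPS}. Each scale $\delta$ has a natural query, the centroid of the $\delta$-neighborhood of the candidate set. These points differ from scale to scale, and the oracle picks its direction, and with it the relevant scale, after seeing the query.

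We let one convex program choose a query for all scales. Scale $k$ has a resolution $\delta_k\approx2^{-2^k}/\sqrt d$, a polyhedron $P_k$ that contains $w^*+\delta_k\B$, and a weight. The program inscribes an ellipsoid in each $P_k$, all with the same center. It maximizes a weighted sum of the $2d$-th roots of their volumes, plus a concave quadratic function of the center. We query the center.

Once $v_t$ is known, we find the finest scale $k$ whose ellipsoid is thin in direction $v_t$ and contributes appreciably to the objective. This scale holds the maximizer in place along $v_t$. We can therefore add a very steep linear reward in direction $v_t$ while barely raising the optimum. At scale $k+1$, either the cut goes deep into the ellipsoid or the contribution is negligible. In both cases we can multiply its weight by $1+\Omega(1/d)$, again while barely raising the optimum. So the optimum stays bounded, and hence so does the objective at $w^*$. The weight of scale $k+1$ then bounds the \emph{number} of such rounds by $O(d2^k)$, and the rewards bound their \emph{total error} by $O(d4^k\delta_k)$.

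The lower bound for small $\eps$ is a binary search in each coordinate. For large $\eps$ one might expect a dimension-free answer, like the perceptron's $1/\eps^2$. Instead, $\Omega(\sqrt d)$ errors of size $1/2$ are unavoidable. The oracle can hide large errors among cuts of very small error in such a way that its answers do not indicate which is which.

An affine-invariant rule cannot tell long directions from short ones. We show that the oracle can use short directions to reshape the candidate set until a symmetry forces the query far off-center in the long directions. This can be repeated exponentially many times.

\subsection{Related work}

Contextual recommendation is also studied as online inverse linear optimization, beginning with the $O(\sqrt T)$ regret bound of B\"armann, Pokutta and Schneider~\cite{BPS}. Logarithmic regret was obtained in~\cite{BFL,GGKMPS,STBO}, and the $\Omega(\sqrt d)$ lower bound comes from the construction of~\cite{STBO}. Horizon-free regret $O(d)$ was obtained by Dewasurendra~\cite{Dew} and, with an efficient cutting-plane algorithm, by Cai et al.~\cite{Cai}. Sakaue~\cite{SakMMW} reached $O(\sqrt d)$ for recommendation. Gupta et al.~\cite{Gupta} reached it in the cutting-plane game, deterministically and in polynomial time. Sakaue~\cite{SakSmall} gave small-loss extensions, and Zhou~\cite{Zhou} reduced the work to $O(d^2)$ per round. The case $m=0$ of Theorem \ref{thm:intro} is thus known, with far better constants and running time than ours. Our proof does not use these results.

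Several earlier results count errors. For a single $\eps$ fixed in advance, \cite[Lemma 4.3]{GGKMPS} yields $N(\eps)=O(d\log(d/\eps))$. For all $\eps$ at once, the proof of \cite[Theorem 4.2]{GGKMPS} yields $d^{O(d)}\log(1/\eps)$. Better simultaneous bounds were known when the learner moves second. In contextual search~\cite{LPV,PS,Cosson} the direction is shown before the guess, and the Steiner potential of Liu, Paes Leme and Schneider~\cite{LPS} gives $O(d\log(d/\eps))$. For recommendation, the multiscale vote of~\cite{Dew} gives $O(d\log(1/\eps))$; it inspects the action set before choosing and takes time exponential in $d$. We know of no earlier algorithm for the cutting-plane game, efficient or not, with $N(\eps)\le\poly(d)\log(1/\eps)$ for all small $\eps$. Guarantees that hold at every accuracy are called uniform-PAC in reinforcement learning~\cite{DLB}.

Our algorithm borrows several ideas. Inscribed ellipsoids were introduced as a cutting-plane method by Tarasov, Khachiyan and Erlikh~\cite{TKE}, and Lemma \ref{lem:midpoint} is a quantitative relative of the averaging argument in~\cite{TKE,Kha}. Raising the weights of successful hypotheses under one budget shared by all scales appears in~\cite{Dew}, and gradual activation of scales appears in~\cite{SakMMW}. The quadratic part of our objective is follow-the-regularized-leader. Affine-invariant points were introduced by Gr\"unbaum~\cite{Gru63}; see also~\cite{MSW}.

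\section{Model and preliminaries}

\paragraph{The cutting-plane game.} The game lasts $T$ rounds, where $T$ is arbitrary and unknown to the learner. The oracle is \emph{strong} in the sense of~\cite{GGKMPS}: $v_t$ may depend on $w^*$ and on all queries up to and including $p_t$. Our algorithm queries points of $\B$ and only needs $\norm{v_t}\le1$. Our lower bounds use unit vectors. The minimax value of a quantity is the infimum, over randomized algorithms, of the supremum of its expectation over $T$, $w^*$ and the oracle. The \emph{knowledge set} is defined by $K_1=\B$ and $K_{t+1}=K_t\cap\{w:\bkt{w-p_t}{v_t}\ge0\}$.

\paragraph{Contextual recommendation.} In round $t$ the learner sees a compact set $\X_t\subseteq\B$ and recommends $x_t\in\X_t$. It then observes a maximizer $x_t^*$ of $\bkt{\cdot}{w^*}$ over $\X_t$. The error is $\bkt{x_t^*-x_t}{w^*}$, and $N(\eps)$ and $\Reg_m$ are defined from these errors as before.

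\subsection{Convex geometry preliminaries and notation}

We write ellipsoids as $w+M\B$, with $M$ symmetric and positive semidefinite. Such an ellipsoid lies in the halfspace $\{x:\bkt xv\ge\beta\}$ if and only if $\bkt wv-\beta\ge\norm{Mv}$. For a polyhedron $P$, call the pair $(w,M)$ \emph{admissible for $P$} if
\[
w+M\B\subseteq P\qquad\text{and}\qquad\norm w^2+\norm M_F^2\le2 .
\]
The admissible pairs form a compact convex set. The Frobenius constraint makes a typical semi-axis $O(1/\sqrt d)$, which is the source of the sharp dependence on $d$. The \emph{size} of $M$ is
\[
s(M)=\det\big(\sqrt{d/2}\,M\big)^{1/(2d)} .
\]
The function $s$ is concave, because $\det^{1/d}$ is concave on positive semidefinite matrices. By the AM--GM inequality, $s(M)\le1$ for every admissible pair.

Let $(w,M)$ and $(w',M')$ be two pairs, with $M$ positive definite. We measure the second relative to the first by
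\begin{equation}\label{eq:Delta}
q=M^{-1}(w'-w),\qquad Y=\big(M^{-1}(M')^2M^{-1}\big)^{1/2},\qquad \Delta=\max\{\norm q,\norm{Y-I}_F\}.
\end{equation}
For every $v$ we have $\bkt{w'-w}v=\bkt q{Mv}$ and $\norm{M'v}=\norm{YMv}$. Also $s(M')=s(M)\det(Y)^{1/(2d)}$. Hence
\begin{equation}\label{eq:near}
\bkt{w'-w}v\le\Delta\norm{Mv},\qquad \norm{M'v}\ge(1-\Delta)\norm{Mv},\qquad s(M')\le\sqrt{1+\Delta}\;s(M).
\end{equation}

\section{From Cutting Planes to Recommendations, Round by Round}\label{sec:reduction}

The reduction of \cite[Theorem 3.1]{GGKMPS} compares individual errors, so it preserves all the guarantees we consider. We recall it in this form.

\begin{lemma}[\cite{GGKMPS}]\label{lem:reduction}
A cutting-plane algorithm yields a recommendation algorithm in which each round with $x_t\neq x_t^*$ corresponds to its own round of the cutting-plane game. If that round has error $r$, the recommendation has error at most $\norm{x_t^*-x_t}\,r\le2r$.
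\end{lemma}
\begin{proof}
Let $p$ be the pending query, and recommend a maximizer $x_t$ of $\bkt\cdot p$ over $\X_t$. If $x_t^*=x_t$, leave the query pending. Otherwise answer it with $v=(x_t^*-x_t)/\norm{x_t^*-x_t}$. Since $\bkt pv\le0\le\bkt{w^*}v$, this answer is valid and $\bkt{w^*}v\le\bkt{w^*-p}v=r$.
\end{proof}

Two other applications are immediate. In contextual search, guessing $\bkt{p_t}{u_t}$ on a unit context $u_t$ has absolute error $r_t$, where $v_t=\pm u_t$ according to the feedback. In convex optimization, let $f_1,f_2,\dots$ be $1$-Lipschitz convex functions with a common minimizer $w^*\in\B$, and let $-v_t$ be a subgradient of $f_t$ at $p_t$. Then $0\le f_t(p_t)-f_t(w^*)\le r_t$. So for every $\eps$, all but $N(\eps)$ iterates are $\eps$-optimal, although no function value is ever observed.

\section{Designing One Algorithm for All Scales}\label{sec:alg}

\subsection{Averaging two inscribed ellipsoids}

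The only geometric fact we need is that between two different inscribed ellipsoids there is one that is noticeably larger than their average.

\begin{lemma}\label{lem:midpoint}
Let $(w,M)$ and $(w',M')$ be admissible for $P$, with $M$ positive definite. Let $\bar w=(w+w')/2$ and $\theta=\min\{1,\Delta\}$, with $\Delta$ as in \eqref{eq:Delta}. Then there is an $\bar M$ such that $(\bar w,\bar M)$ is admissible for $P$ and
\[
2s(\bar M)\ge\Big(1+\frac{\theta^2}{300d}\Big)\big(s(M)+s(M')\big).
\]
\end{lemma}
\begin{proof}
Let $\nu_1,\dots,\nu_d\geq 0$ be the eigenvalues of $Y$, and let $a=s(M')/s(M)=\prod_i\nu_i^{1/(2d)}$.

\paragraph{Case 1: $\norm{Y-I}_F\ge\theta/2$.} Put $A=(I+Y)/2$ and $\bar M=(MA^2M)^{1/2}$. For all $v$,
\[
\norm{\bar Mv}=\norm{AMv}\le\tfrac12(\norm{Mv}+\norm{M'v}),
\]
so $\bar w+\bar M\B\subseteq P$. Since $A^2\preceq(I+Y^2)/2$, we also have $\norm{\bar M}_F^2\le(\norm M_F^2+\norm{M'}_F^2)/2$. Thus $(\bar w,\bar M)$ is admissible.

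Let $\xi_i=(\nu_i-1)/(\nu_i+1)$. By AM--GM and the inequality $\sqrt{1-\xi}+\sqrt{1+\xi}\le2-\xi^2/4$,
\[
\frac{s(M)+s(M')}{2s(\bar M)}
=\frac12\prod_i(1-\xi_i)^{\frac1{2d}}+\frac12\prod_i(1+\xi_i)^{\frac1{2d}}
\le\frac1d\sum_i\frac{\sqrt{1-\xi_i}+\sqrt{1+\xi_i}}2
\le1-\frac1{8d}\sum_i\xi_i^2 .
\]
If some $\nu_i>2$, then $\xi_i>1/3$. Otherwise $|\xi_i|\ge|\nu_i-1|/3$ for all $i$. Either way $\sum_i\xi_i^2\ge\theta^2/36$, and the claim follows because $8\cdot36\le300$.

\paragraph{Case 2: $\norm{Y-I}_F<\theta/2$.} Now $\norm q\ge\theta$ and every $\nu_i$ lies in $[1/2,3/2]$. We stretch the ellipsoid along the segment between the centers, taking
\[
\bar M=\big(M(Y+\tfrac18qq^\top)M\big)^{1/2}.
\]
Consider a halfspace $\{x:\bkt xv\ge\beta\}$ containing $P$. Write $u=Mv$, $\sigma=\norm u$, $\sigma'=\norm{Yu}$ and $g=\bkt{w'-w}v=\bkt qu$. Both given ellipsoids lie in the halfspace, so
\[
\bkt{\bar w}v-\beta\ \ge\ \max\{\sigma+g/2,\ \sigma'-g/2\}=\frac{\sigma+\sigma'}2+\frac{|g-(\sigma'-\sigma)|}2 .
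\]
We have $\sigma+\sigma'\ge\norm{(I+Y)u}$ and $|\sigma'-\sigma|\le\norm{(Y-I)u}$. Squaring, and using $(g-y)^2\ge g^2/2-y^2$, gives
\[
(\bkt{\bar w}v-\beta)^2\ge\frac{\norm{(I+Y)u}^2}4+\frac{g^2}8-\frac{\norm{(Y-I)u}^2}4=u^\top Yu+\frac{g^2}8=\norm{\bar Mv}^2 .
\]
Hence $\bar w+\bar M\B\subseteq P$. Since $Y\preceq(I+Y^2)/2$,
\[
\norm{\bar M}_F^2\le\frac{\norm M_F^2+\norm{M'}_F^2}2+\frac{\norm{w'-w}^2}8,
\qquad\text{while}\qquad
\norm{\bar w}^2=\frac{\norm w^2+\norm{w'}^2}2-\frac{\norm{w'-w}^2}4 .
\]
So $(\bar w,\bar M)$ is admissible. Its size satisfies
\[
\frac{2s(\bar M)}{s(M)+s(M')}=\frac{2\sqrt a}{1+a}\,\Big(1+\frac{q^\top Y^{-1}q}8\Big)^{1/(4d)} .
\]
The second factor is at least $(1+\theta^2/12)^{1/(4d)}\ge e^{\theta^2/(52d)}$. For the first, $|\ln\nu|\le\sqrt2\,|\nu-1|$ on $[1/2,3/2]$, so Cauchy--Schwarz gives $(\ln a)^2\le\norm{Y-I}_F^2/(2d)\le\theta^2/(8d)$. Therefore
\[
\frac{1+a}{2\sqrt a}=\cosh\Big(\frac{\ln a}2\Big)\le e^{(\ln a)^2/8}\le e^{\theta^2/(64d)} .
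\]
The claim follows because $1/52-1/64\ge1/300$.
\end{proof}

\subsection{The concentric ellipsoid algorithm}

For integers $k\ge0$ and $t\ge1$, set
\[
\gamma=\frac1{10^4d},\qquad \pi_k=4^{-k},\qquad \delta_k=\frac{2^{-2^k}}{\lceil\sqrt d\,\rceil},\qquad \lambda_k=\frac{\gamma\pi_k}{\delta_k},\qquad \eta_t=\frac\gamma{t^2}.
\]
The algorithm keeps an affine function $L$, initially $0$. For each \emph{scale} $k\ge1$ it keeps a polyhedron $P_k$, initially $\R^d$, and a weight $u_k$, initially $\pi_k$. Scale $k$ is \emph{active} in round $t$ if $2^k\le t$.

A \emph{configuration} $z=(w,(M_k))$ consists of a point $w\in\B$ and, for each active $k$, a matrix $M_k$ such that $(w,M_k)$ is admissible for $P_k$. Its value is
\[
F(z)=L(w)-\norm w^2+\sum_{k\text{ active}}u_k\,s(M_k).
\]
This is a continuous concave function on a compact convex set. Let $\Phi_t$ be its maximum at the start of round $t$. The round proceeds as follows.

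\begin{enumerate}
\item Find a configuration $z=(w,(M_k))$ with $F(z)\ge\Phi_t-\eta_t$ and all $M_k$ positive definite. Query $p_t=w$, receive $v_t$, and let $h_t(x)=\bkt{x-p_t}{v_t}$.
\item Call an active scale $k$ \emph{settled} if $\norm{M_kv_t}\le2\delta_k$ and $u_ks(M_k)\ge\pi_k$. The \emph{level} $k(t)$ of the round is the largest settled scale, or $0$ if there is none.
\item Replace $L$ by $L+\lambda_{k(t)}h_t$.
\item If scale $j=k(t)+1$ is active, replace $P_j$ by $P_j\cap\{h_t\ge-\delta_j\}$ and $u_j$ by $(1+\gamma)u_j$.
\end{enumerate}

Since $h_t(w^*)=r_t\ge0$, we always have $w^*+\delta_k\B\subseteq P_k$. Also $d\delta_k^2\le1$. Hence
\[
z^*=(w^*,(\delta_kI))
\]
is always a configuration. In particular, step 1 is possible: move a maximizer slightly towards $z^*$.

\subsection{Bounding the trimmed regret}

We first show that the updates barely raise the optimum. Let $\Phi_t^+$ be the maximum value after steps 3 and 4, with the same active scales as in round $t$.

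\begin{lemma}\label{lem:step}
In every round, $\Phi_t^+\le\Phi_t+\eta_t+3\gamma\pi_{k(t)}$.
\end{lemma}
\begin{proof}
Write $k=k(t)$ and $j=k+1$, and let $z=(w,(M_i))$ be the configuration from step 1. The function $F$, the weights and the word ``configuration'' refer to the state before the updates. For a configuration $z'=(w',(M_i'))$, put
\[
\Gamma(z')=\Phi_t+\eta_t-F(z').
\]
The function $\Gamma$ is convex and nonnegative, and $\Gamma(z)\le2\eta_t$.

Let $\Delta_i$ be the quantity \eqref{eq:Delta} for the pairs $(w,M_i)$ and $(w',M_i')$. Applying Lemma \ref{lem:midpoint} at every active scale gives a configuration $\bar z$ with center $(w+w')/2$. Combining $2F(\bar z)\le2\Phi_t$ with $F(z)\ge\Phi_t-\eta_t$, we obtain
\begin{equation}\label{eq:growth}
\Gamma(z')\ \ge\ 2F(\bar z)-F(z)-F(z')\ \ge\ \frac{\norm{w'-w}^2}2+\sum_{i\text{ active}}\frac{\min\{1,\Delta_i\}^2}{300d}\,u_i\big(s(M_i)+s(M_i')\big).
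\end{equation}
We pay for each of the two updates with half of $\Gamma(z')$.

\medskip\noindent\emph{The linear reward.} We claim that every configuration $z'$ satisfies
\begin{equation}\label{eq:reward}
\lambda_kh_t(w')\le\tfrac12\Gamma(z')+2\gamma\pi_k .
\end{equation}
If $k=0$, then $\lambda_0\le4\gamma\sqrt d$, so $\lambda_0^2\le\gamma$. The claim follows from \eqref{eq:growth} and $\lambda_0h_t(w')\le\norm{w'-w}^2/4+\lambda_0^2$.

Let $k\ge1$. If $h_t(w')\le2\delta_k$, the claim follows from $\lambda_k\delta_k=\gamma\pi_k$. Otherwise let $\tau=2\delta_k/h_t(w')\in(0,1)$ and $z''=(1-\tau)z+\tau z'$. The center $w''$ of $z''$ has $h_t(w'')=2\delta_k$. Since scale $k$ is settled, $\norm{M_kv_t}\le2\delta_k$, so \eqref{eq:near} shows that $\Delta_k\ge1$ for $z''$. Moreover $u_ks(M_k)\ge\pi_k$. By \eqref{eq:growth} and convexity,
\[
30\gamma\pi_k\le\frac{\pi_k}{300d}\le\Gamma(z'')\le2\eta_t+\tau\Gamma(z').
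\]
As $k$ is active, $\eta_t\le\gamma\pi_k$. Thus $\Gamma(z')\ge28\gamma\pi_k/\tau=14\lambda_kh_t(w')$, which proves \eqref{eq:reward}.

\medskip\noindent\emph{The weight increase.} Suppose that $j$ is active and that $z'$ remains a configuration after step 4. We claim that
\begin{equation}\label{eq:weight}
\gamma u_js(M_j')\le\tfrac12\Gamma(z')+\gamma\pi_k .
\end{equation}
If $\Delta_j\ge1/4$, then \eqref{eq:growth} gives $\Gamma(z')\ge u_js(M_j')/(4800d)\ge2\gamma u_js(M_j')$. If $\Delta_j<1/4$, the new constraint and \eqref{eq:near} give
\[
\tfrac34\norm{M_jv_t}\le\norm{M_j'v_t}\le h_t(w')+\delta_j\le\tfrac14\norm{M_jv_t}+\delta_j ,
\]
so $\norm{M_jv_t}\le2\delta_j$. But $j$ is not settled, so $u_js(M_j)<\pi_j$. By \eqref{eq:near}, $u_js(M_j')\le2\pi_j\le\pi_k$. This proves \eqref{eq:weight}.

\medskip
The updates only shrink the set of configurations. By \eqref{eq:reward} and \eqref{eq:weight}, the new value of any remaining $z'$ is at most $F(z')+\Gamma(z')+3\gamma\pi_k=\Phi_t+\eta_t+3\gamma\pi_k$.
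\end{proof}

The main theorem follows by evaluating the objective at $z^*$.

\begin{theorem}\label{thm:main}
Let $\cT_k=\{t\le T:k(t)=k\}$. For every $T$, every $w^*\in\B$, every oracle and every $k\ge0$,
\begin{equation}\label{eq:levels}
|\cT_k|\le11\cdot10^4\,d\,2^k
\qquad\text{and}\qquad
\sum_{t\in\cT_k}r_t\le64\cdot10^4\,\sqrt d\;4^k2^{-2^k}.
\end{equation}
Consequently, $\Reg_m\le C\sqrt d\,e^{-cm/d}$ for all $m\ge0$, where $c,C>0$ are absolute constants.
\end{theorem}
\begin{proof}
Let $\Psi=2+3\gamma\sum_k\pi_k|\cT_k|$, which is finite. No scale is active in round $1$, so $\Phi_1=0$. Activating scale $k$ raises the maximum by at most $\pi_k$, because $s\le1$. Since $\sum_t\eta_t+\sum_{k\ge1}\pi_k\le1$, Lemma \ref{lem:step} gives $\Phi_T^+\le\Psi-1$. Evaluating the final objective at $z^*$ and using $\norm{w^*}\le1$, we get
\begin{equation}\label{eq:master}
\sum_{t\le T}\lambda_{k(t)}r_t+\sum_{j\text{ active}}u_j\,s(\delta_jI)\le\Psi .
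\end{equation}
All terms on the left are nonnegative.

For $j\ge1$, let $n_j$ be the number of times step 4 was applied to scale $j$. Using $2j\le2^j$ and $1+\gamma\ge2^\gamma$,
\[
u_j=4^{-j}(1+\gamma)^{n_j}\ge2^{\gamma n_j-2^j},
\qquad
s(\delta_jI)=\big(\sqrt{d/2}\,\delta_j\big)^{1/2}\ge\big(2^{-2^j}/4\big)^{1/2}\ge2^{-2^j}.
\]
So \eqref{eq:master} gives $\gamma n_j\le\log_2\Psi+2^{j+1}$. This also holds for inactive $j$, where $n_j=0$. Every round $t\ge2^{k+1}$ of level $k$ is counted by $n_{k+1}$. Hence
\[
\gamma|\cT_k|\le\gamma n_{k+1}+\gamma2^{k+1}\le\log_2\Psi+5\cdot2^k .
\]
Substituting into the definition of $\Psi$ yields $\Psi\le32+4\log_2\Psi$, and therefore $\Psi\le64$. It follows that $\gamma|\cT_k|\le11\cdot2^k$. By \eqref{eq:master}, also $\sum_{t\in\cT_k}r_t\le64/\lambda_k$. These imply \eqref{eq:levels}.

Given $m$, let $\ell\ge0$ be the largest integer with $11(2^\ell-1)\le\gamma m$. There are at most $m$ rounds of level less than $\ell$, and maximality gives $2^{\ell-1}>\gamma m/44$. Deleting those rounds leaves
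\[
\Reg_m\le O(\sqrt d)\sum_{k\ge\ell}4^k2^{-2^k}\le O(\sqrt d)\,2^{-2^{\ell-1}}\sum_{k\ge0}4^k2^{-2^{k-1}}=O\big(\sqrt d\;2^{-\gamma m/44}\big).\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:losses}
The algorithm has $N(\eps)=O\big(d\log(1+\frac1{\eps\sqrt d})\big)$ for all $\eps>0$, and $\sum_t\phi(r_t)=O(\Lambda_d(\phi))$ for all loss functions $\phi$. The constants are absolute.
\end{corollary}
\begin{proof}
For every $m$ we have $N(\eps)\le m+\Reg_m/\eps$. Let $x=1/(\eps\sqrt d)$. If $x\le1$, take $m=0$ to get $N(\eps)\le Cdx$. If $x>1$, take $m=\lceil(d/c)\ln x\rceil$ to get $N(\eps)\le m+Cd$. Both bounds are $O(d\log(1+x))$.

The rounds with $r_t\ge\rho$ have total loss at most $\Reg_0\cdot\sup_{\rho\le r\le1/2}\phi(r)/r$. For the other rounds, the first part gives an absolute integer $A$ with $N(2^{-j}\rho)\le Ad(j+1)$ for all $j\ge0$. Sort these rounds by decreasing error and split them into blocks of length $Ad$, numbered from $0$. Errors in block $0$ are below $\rho$, and errors in block $j+1$ are below $2^{-j}\rho$. Their total loss is at most $2Ad\sum_{j\ge0}\phi(2^{-j}\rho)$.
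\end{proof}

\paragraph{Running time.} Suppose the vectors $v_t$ are rational. Step 1 maximizes a concave function of $O(d^2\log(2t))$ variables over a bounded set given by explicit second-order cone and semidefinite constraints. Every active $\delta_k$ is at least $\delta=2^{-t}/\lceil\sqrt d\,\rceil$. So the set contains the ball of radius $\delta/8$ around $((1-\delta/4)w^*,(\frac\delta4I))$, and $|F|\le2^{\poly(d,t)}$ on the set. By concavity, tightening all constraints by a suitable margin $2^{-\poly(d,t)}$ lowers the optimum by at most $\eta_t/2$. On the tightened set, $F$ is $2^{\poly(d,t)}$-Lipschitz. The ellipsoid method~\cite{GLS} therefore finds a point as in step 1. This point can be rounded to $\poly(d,t)$ bits, so encoding lengths do not compound from round to round. The two tests in step 2 become rational comparisons after raising them to the powers $2$ and $4d$. Thus round $t$ takes time polynomial in $d$, $t$ and the encoding length of the answers.

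\section{Lower Bounds at Every Scale}\label{sec:lower}

Let $d\ge2$. We use one construction for errors below $\rho$ and another for errors above it. In both, $w^*$ is random, so the bounds apply to randomized algorithms. The first is a standard bisection argument, and it already applies to contextual recommendation.

\begin{lemma}\label{lem:small}
For every $J\ge1$ there is a random instance of contextual recommendation with $J$ phases of $d-1$ rounds, such that in each round of phase $j\in\{0,\dots,J-1\}$, every learner has error at least $2^{-j}\rho$ with probability at least $1/4$. Each action set has diameter at most $1$.
\end{lemma}
\begin{proof}
Let $w_d^*=1/2$, and draw $w_1^*,\dots,w_{d-1}^*$ independently and uniformly from $[0,8\rho]$. Then $w^*\in\B$. Each phase has one round for each $i<d$. In phase $j$, the history confines $w_i^*$ to an interval of length $8\rho2^{-j}$, on which it is uniformly distributed. Let $\mu$ be the midpoint, and offer the actions $0$ and $x=(e_i-2\mu e_d)/2\in\B$. As $\bkt x{w^*}=(w_i^*-\mu)/2$, the feedback reveals only which half of the interval contains $w_i^*$. With probability $1/4$, $w_i^*$ lies in the outer quarter on the side that makes the recommendation wrong. The error is then at least $2^{-j}\rho$.
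\end{proof}

The second construction uses the oracle's ability to see the query.

\begin{lemma}\label{lem:large}
For $\rho\le\eps\le1/2$, there is a random instance of the cutting-plane game with $\lfloor d/2\rfloor$ rounds on which every algorithm has $\E N(\eps)=\Omega(\sqrt d/\eps)$.
\end{lemma}
\begin{proof}
Let $n=\lfloor d/2\rfloor$, $k=\min\{n,\lfloor1/(4\eps^2)\rfloor\}$ and $b=\lceil\sqrt{nk}\,\rceil$, so that $1\le k\le b\le n$. We work in a coordinate subspace $\R^b\times\R^n$ and ignore the other coordinates of the queries. Draw $x\in\{0,1\}^b$ uniformly among vectors with $k$ ones. Independently, draw $\sigma\in\{\pm1\}^n$ uniformly. Set
\[
w^*=\frac1{\sqrt{2k}}\Big(x,\ \frac kb\,\sigma\Big),\qquad\text{so that}\qquad\norm{w^*}^2=\frac12+\frac{nk}{2b^2}\le1 .
\]
In round $t\le n$, let the query be $p_t=(y,y')$. If $\sigma_ty_t'>0$, the oracle returns whichever of $\pm(0,e_t)$ is valid, with ties broken by a fixed rule. If $\sigma_ty_t'\le0$, it takes the first index $i$ minimizing $y_i$ and returns $g/\norm g$, where
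\[
g=\Big(e_i-\frac1b\mathbf 1,\ \sigma_te_t\Big).
\]
Here $\bkt{p_t}g\le0$, $\bkt{w^*}g=x_i/\sqrt{2k}$ and $1\le\norm g\le\sqrt2$. So the answer is valid, and if $x_i=1$ then $r_t\ge1/(2\sqrt k)\ge\eps$.

The query $p_t$ is independent of $\sigma_t$, so the second case occurs with probability at least $1/2$. The whole transcript is independent of $x$, so in that case $x_i=1$ with probability $k/b$. Therefore $\E N(\eps)\ge nk/(2b)\ge\sqrt{nk}/4$. Finally, $n\ge d/3$, and $k=\Omega(1/\eps^2)$ because $\eps\ge\rho$.
\end{proof}

\begin{theorem}\label{thm:lower}
For $d\ge2$, $m\ge0$, $0<\eps\le1/2$ and any loss function $\phi$, the minimax values of $\Reg_m$, $N(\eps)$ and $\sum_t\phi(r_t)$ in the cutting-plane game are respectively
\[
\Omega\big(\sqrt d\;2^{-8m/d}\big),\qquad\Omega\Big(d\log\Big(1+\frac1{\eps\sqrt d}\Big)\Big),\qquad\Omega(\Lambda_d(\phi)).
\]
The first bound, and the second for $\eps\le\rho$, also hold for contextual recommendation.
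\end{theorem}
\begin{proof}
By Lemma \ref{lem:reduction}, lower bounds derived from Lemma \ref{lem:small} transfer to the cutting-plane game. No factor is lost, since the action sets have diameter at most $1$.

In Lemma \ref{lem:small}, the expected number of errors of size at least $2^{1-J}\rho$ is at least $(d-1)J/4$. For any $\eps$ we have $\Reg_m\ge(N(\eps)-m)\eps$. Taking $J=\lceil4m/(d-1)\rceil+1$ gives $\E\Reg_m\ge\frac{d-1}4\,2^{1-J}\rho$, which proves the first bound.

For the second bound with $\eps\le\rho$, take $J=1+\lfloor\log_2(\rho/\eps)\rfloor$. For $\eps\ge\rho$, use Lemma \ref{lem:large} and $\ln(1+x)\le x$.

For the third, Lemma \ref{lem:small} forces expected loss at least $\frac{d-1}4\sum_{j<J}\phi(2^{-j}\rho)$ for every $J$. Lemma \ref{lem:large} forces $\Omega(\sqrt d\,\phi(r)/r)$ for every $r\in[\rho,1/2]$. So the minimax value is at least a constant times each of the two terms of $\Lambda_d(\phi)$.
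\end{proof}

Lemma \ref{lem:large} does not apply to a recommender that may inspect the action set before forming an estimate. For such learners we do not claim that our bound on $N(\eps)$ is optimal when $\eps\gg1/\sqrt d$.

\section{The Center of Gravity, the John Ellipsoid, and Affine-Invariant Rules}\label{sec:affine}

A \emph{convex body} is a compact convex set with nonempty interior. An \emph{affine-invariant rule} assigns to each convex body $K\subset\R^d$ a point $c(K)\in\inte K$, continuously in the Hausdorff metric, so that $c(A(K))=A(c(K))$ for every invertible affine map $A$. The center of gravity, the Santal\'o point, and the centers of the John and L\"owner ellipsoids are all of this kind~\cite{MSW}. The associated algorithm queries $p_t=c(K_t)$.

Fix such a rule. A \emph{cut} replaces $K$ by its intersection with a closed halfspace whose boundary contains $c(K)$. The result is again a convex body. Say that $K'$ is \emph{reachable} from $K$ if it results from finitely many cuts. Since the algorithm is deterministic, we may choose the cuts first and then take $w^*$ to be any point of the final body.

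\subsection{Steering the query}

Call $o$ the \emph{center} of a convex body $Q$ if it is the only point fixed by all affine symmetries of $Q$. The next lemma says that one spare dimension lets the oracle steer the query to the center of any such body that fits in the knowledge set.

\begin{lemma}\label{lem:steer}
Let $Q\subset\R^{d-1}$ be a convex body with center $o$. Let $K\subset\R^d$ be a convex body, and let $A:\R^{d-1}\to\R^d$ be an affine map, possibly not injective, with $A(Q)\subseteq K$. For every $\eta>0$ there are a body $K'$ reachable from $K$ and an affine map $A'$ such that
\[
A'(Q)\subseteq K',\qquad\max_{x\in Q}\norm{A'(x)-A(x)}\le\eta,\qquad\norm{c(K')-A'(o)}\le\eta .
\]
\end{lemma}
\begin{proof}
After an arbitrarily small perturbation, $A$ is injective and $A(Q)\subset\inte K$: first contract towards an interior point of $K$, then perturb the linear part. Since $\eta$ is arbitrary and the rule is affine invariant, we may change coordinates so that $A(x)=(x,0)$. We write points as $(x,y)\in\R^{d-1}\times\R$.

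By symmetry, the $x$-component of $c(Q\times[0,1])$ is $o$. By continuity, there is a polytope $R$ with $Q\subset\inte R$ such that, for every convex body $S$ with $Q\subseteq S\subseteq R$, the $x$-component of $c(S\times[0,1])$ is within $\eta/2$ of $o$. Write $R=\{f_1\ge0,\dots,f_n\ge0\}$ with nonconstant affine functions $f_i$, scaled so that $f_i\ge2$ on $Q$.

\medskip\noindent\emph{Carving a section.} We construct reachable bodies $D_0=K,D_1,\dots,D_n$ and nonempty open intervals $(-\eta,\eta)\supseteq I_0\supseteq\dots\supseteq I_n$ such that
\begin{enumerate}
\item $Q\times I_i\subset\inte D_i$, and
\item every $(x,y)\in D_i$ with $y\in I_i$ satisfies $f_1(x),\dots,f_i(x)\ge0$.
\end{enumerate}
Any small interval around $0$ serves as $I_0$. Given $D_{i-1}$, pick $y_0\in I_{i-1}$ different from the $y$-component of $c(D_{i-1})$. There is then a $\beta\in\R$ for which the halfspace
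\[
f_i(x)\ge1+\beta(y-y_0)
\]
has $c(D_{i-1})$ on its boundary. Cut with this halfspace to obtain $D_i$, and let $I_i=\{y\in I_{i-1}:|\beta(y-y_0)|<1\}$. For $y\in I_i$ the right-hand side above lies in $(0,2)$, so both properties hold.

\medskip\noindent\emph{Flattening.} Fix $y^*\in I_n$ and let $S=\{x:(x,y^*)\in D_n\}$, so that $Q\subseteq S\subseteq R$. Now cut repeatedly by horizontal hyperplanes, always keeping a side that contains height $y^*$. This gives nested bodies $E_j=D_n\cap\{a_j\le y\le b_j\}$, where $[a_j,b_j]\ni y^*$ is the range of $y$ on $E_j$.

We claim that $b_j-a_j\to0$. Otherwise the $E_j$ converge to a convex body $E$, and $c(E_j)\to c(E)\in\inte E$. But $c(E_j)$ lies on the boundary of $E_{j+1}\supseteq E$, so it is never in $\inte E$. This is a contradiction.

The hyperplane $y=y^*$ meets $\inte D_n$, so the horizontal sections of $D_n$ converge to $S$ as $y\to y^*$. Hence, after rescaling $[a_j,b_j]$ to $[0,1]$, the bodies $E_j$ converge to $S\times[0,1]$. The rescaling does not change the $x$-component of $c(E_j)$, which therefore converges to a point within $\eta/2$ of $o$. The $y$-component of $c(E_j)$ converges to $y^*$. Take $A'(x)=(x,y^*)$, and $K'=E_j$ for large $j$.
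\end{proof}

\subsection{An exponential lower bound}

We apply the lemma to the join of two copies of a body. One copy is large and the other is collapsed almost to a point, but the rule must treat them alike.

\begin{theorem}\label{thm:affine}
Let $d\ge4$ and $n=\lfloor d/2\rfloor-1$. For every affine-invariant rule there is a finite run of the cutting-plane game with $N(1/3)\ge\lfloor e^{n/64}\rfloor$. In particular, the rule has regret $2^{\Omega(d)}$.
\end{theorem}
\begin{proof}
Let $J=\lfloor e^{n/64}\rfloor$. There are unit vectors $u_1,\dots,u_J\in\R^n$ with $|\bkt{u_i}{u_j}|\le1/4$ for $i\ne j$. Indeed, for independent uniform vectors in $\{\pm1/\sqrt n\}^n$, Hoeffding's inequality bounds the failure probability by $\binom J2\cdot2e^{-n/32}<1$. For $1\le j\le J+1$, let $X_j$ be the convex hull of $\{\pm u_i:j\le i\le J\}$ and the ball of radius $1/4$ around the origin of $\R^n$. Let $\iota(x)=(x,0)$ embed $\R^n$ in $\R^d$, and let $\eta=1/(20J)$.

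The oracle plays $J$ phases. At the start of phase $j$ there will be an affine map $\iota_j:\R^n\to\R^d$ such that $\iota_j(X_j)$ lies in the knowledge set and $\norm{\iota_j(x)-\iota(x)}\le(j-1)\eta$ on $X_j$. We begin with $\iota_1=\iota$.

In phase $j$, consider the convex body
\[
Q=\{(x,x',\tau):0\le\tau\le1,\ x\in\tau X_j,\ x'\in(1-\tau)X_j\}\subset\R^{2n+1}.
\]
It is invariant under $x\mapsto-x$, under $x'\mapsto-x'$, and under $(x,x',\tau)\mapsto(x',x,1-\tau)$. So it has center $o=(0,0,1/2)$. If $d$ is even, then $2n+1=d-1$. If $d$ is odd, replace $Q$ by $Q\times[-1,1]$; the map $A$ below then ignores the extra coordinate, which we set to $0$ in all named points. Define
\[
A(x,x',\tau)=\iota_j\big(x+(1-\tau)u_j\big).
\]
Then $A(Q)\subseteq\iota_j(X_j)$ and $A(o)=\iota_j(u_j/2)$. Use Lemma \ref{lem:steer} to reach $K'$ and obtain $A'$, and put $\iota_{j+1}(x)=A'(x,0,1)$. This map sends $X_j$ into $K'$ and is within $j\eta\le1/20$ of $\iota$ on $X_j$. The next query $p=c(K')$ is within $(j+1)\eta\le1/10$ of $\iota(u_j/2)$.

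The oracle ends the phase by answering $v=-\iota(u_j)$. Every $x\in X_{j+1}$ has $\bkt x{u_j}\le1/4$, so
\[
\bkt{\iota_{j+1}(x)-p}v\ge\frac12-\frac1{10}-\frac14-\frac1{20}>0 .
\]
Thus $\iota_{j+1}(X_{j+1})$ survives the cut, as required for the next phase.

After phase $J$, set $w^*=\iota_{J+1}(0)$. This point lies in the final knowledge set, so all answers were valid. Since $\norm{w^*}\le1/20$, the last round of each phase has error at least $1/2-1/10-1/20>1/3$.
\end{proof}

For the center of gravity, a sharper volume estimate in the argument of~\cite{GGKMPS} gives a matching upper bound.

\begin{corollary}\label{cor:centroid}
The algorithm that queries the center of gravity of $K_t$ has worst-case regret $2^{\Theta(d)}$.
\end{corollary}
\begin{proof}
It remains to prove the upper bound. Let a cut through the centroid, with unit normal $v$, split $K$ into the retained part $K^+$ and the discarded part $K^-$. By Gr\"unbaum's inequality~\cite{Gru60}, $\Vol(K^-)\ge\Vol(K)/e$. By the Rogers--Shephard inequality~\cite{RS}, $\Vol(K-K^-)\le\Vol(K-K)\le4^d\Vol(K)$. For $r>0$ we also have Ruzsa's triangle inequality
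\[
\Vol(K^-)\,\Vol(K+r\B)\le\Vol(K-K^-)\,\Vol(K^-+r\B).
\]
It holds because the convolution of the indicators of $K-K^-$ and $K^-+r\B$ is at least $\Vol(K^-)$ on $K+r\B$. Together these give $\Vol(K^-+r\B)\ge\beta\Vol(K+r\B)$ with $\beta=4^{-d}/e$.

By \cite[Lemma 2.3 and the identity preceding it]{GGKMPS},
\[
\Vol(K^++r\B)+\Vol(K^-+r\B)\le\Big(1+\frac{2rd}{\width(K;v)}\Big)\Vol(K+r\B),
\]
where $\width(K;v)=\max_{x,y\in K}\bkt{x-y}v$ is at least the error of the round. Fix $\eps>0$ and take $r=\beta\eps/(4d)$. Every round with error at least $\eps$ then multiplies $\Vol(K_t+r\B)$ by at most $1-\beta/2$. This volume never increases, and it lies between $\Vol(r\B)$ and $\Vol((1+r)\B)$. Hence $N(\eps)\le(2d/\beta)\ln(1+4d/(\beta\eps))$, and the regret is $\int_0^2N(\eps)\,d\eps=O(d^24^d)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BPS} A.~B\"armann, S.~Pokutta, and O.~Schneider. Emulating the expert: inverse optimization through online learning. In \emph{ICML}, 2017.

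\bibitem{BFL} O.~Besbes, Y.~Fonseca, and I.~Lobel. Contextual inverse optimization: offline and online learning. \emph{Operations Research}, 73(1):424--443, 2025.

\bibitem{Cai} Y.~Cai, A.~Gupta, V.~Gupta, G.~Guruganesh, Y.~Jiang, C.~Liaw, A.~Mehta, R.~Paes Leme, G.~Velegkas, and D.~Wang. Efficient online inverse optimization with $O(d)$ regret. arXiv:2609.13440, 2026.

\bibitem{Cosson} R.~Cosson, F.~Fusco, A.~Gupta, S.~Leonardi, R.~Paes Leme, and M.~Russo. Contextual search and bilateral trade with a trace-square-root potential. arXiv:2611.09615, 2026.

\bibitem{DLB} C.~Dann, T.~Lattimore, and E.~Brunskill. Unifying PAC and regret: uniform PAC bounds for episodic reinforcement learning. In \emph{NeurIPS}, 2017.

\bibitem{Dew} P.~Dewasurendra. Multiscale reward hedging from correct demonstrations. arXiv:2608.06825v1, 2026. Reported in~\cite{Zhou} as since withdrawn by arXiv.

\bibitem{GGKMPS} S.~Gollapudi, G.~Guruganesh, K.~Kollias, P.~Manurangsi, R.~Paes Leme, and J.~Schneider. Contextual recommendations and low-regret cutting-plane algorithms. In \emph{NeurIPS}, 2021. Numbering follows arXiv:2106.04819.

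\bibitem{GLS} M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

\bibitem{Gru60} B.~Gr\"unbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. \emph{Pacific Journal of Mathematics}, 10:1257--1261, 1960.

\bibitem{Gru63} B.~Gr\"unbaum. Measures of symmetry for convex sets. In \emph{Convexity}, Proceedings of Symposia in Pure Mathematics 7. AMS, 1963.

\bibitem{Gupta} A.~Gupta, G.~Guruganesh, H.~Lin, V.~Mirrokni, R.~Paes Leme, and D.~P.~Woodruff. Optimal and efficient online inverse optimization. arXiv:2610.08735, 2026.

\bibitem{Kha} L.~G.~Khachiyan. An inequality for the volume of inscribed ellipsoids. \emph{Discrete \& Computational Geometry}, 5:219--222, 1990.

\bibitem{LPS} A.~Liu, R.~Paes Leme, and J.~Schneider. Optimal contextual pricing and extensions. In \emph{SODA}, 2021.

\bibitem{LPV} I.~Lobel, R.~Paes Leme, and A.~Vladu. Multidimensional binary search for contextual decision-making. \emph{Operations Research}, 66(5):1346--1361, 2018.

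\bibitem{MSW} M.~Meyer, C.~Sch\"utt, and E.~M.~Werner. Affine invariant points. \emph{Israel Journal of Mathematics}, 208:163--192, 2015.

\bibitem{PS} R.~Paes Leme and J.~Schneider. Contextual search via intrinsic volumes. In \emph{FOCS}, 2018.

\bibitem{RS} C.~A.~Rogers and G.~C.~Shephard. The difference body of a convex body. \emph{Archiv der Mathematik}, 8:220--233, 1957.

\bibitem{SakMMW} S.~Sakaue. Tight regret bound for online inverse linear optimization via multiscale matrix weights. arXiv:2609.26978, 2026.

\bibitem{SakSmall} S.~Sakaue. Minimax-optimal small-loss regret in online convex optimization and applications to contextual search and online inverse optimization. arXiv:2611.27572, 2026.

\bibitem{STBO} S.~Sakaue, T.~Tsuchiya, H.~Bao, and T.~Oki. Online inverse linear optimization: efficient logarithmic-regret algorithm, robustness to suboptimality, and lower bound. In \emph{NeurIPS}, 2025.

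\bibitem{TKE} S.~P.~Tarasov, L.~G.~Khachiyan, and I.~I.~Erlikh. The method of inscribed ellipsoids. \emph{Soviet Mathematics Doklady}, 37:226--230, 1988.

\bibitem{Zhou} Z.~Zhou. Online inverse linear optimization with optimal regret rates and quadratic overhead per round. arXiv:2612.23967, 2026.

\end{thebibliography}

\end{document}
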